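\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\ad}{ad}

\title{The asymptotic number of conditions for the existence\\ of the dual Drazin inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix over the dual numbers $\C[\epsilon]/(\epsilon^m)$ of order $m$ need not have a dual Drazin generalized inverse (DDGI) of index at most $k$. We count the conditions for its existence. The matrices that have such an inverse, and whose standard part has the eigenvalue zero with multiplicity $n$, form a set of codimension $c(n,k)m+O(1)$ as $m\to\infty$. Here $c(n,k)$ is the log canonical threshold of the $n\times n$ matrix equation $X^k=0$. We prove that
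\[
c(n,k)=\frac{n^2}{2k}+\frac{n^2}{k^{3/2}}+O\Big(\frac{n^2}{k^2}+n\Big)
\]
with an absolute implied constant. For $m=1,2$, in contrast, the codimension is at least $mn^2/k$. We find $c(n,k)$ exactly when $k=2$ and when $k\ge n(n+3)/2-1$; its exact value in general is left open. For large $k$, $n\ge k^2$ and sufficiently divisible $m$, we also show that a general member of a largest family has a standard part whose nilpotent Jordan blocks, weighted by size, mostly have size of order $\sqrt k$.
\end{abstract}

\section{Introduction}

A dual number $a+\epsilon b$, with $\epsilon^2=0$, records a quantity together with its first derivative. Higher derivatives are recorded by the ring $\D_m=\C[\epsilon]/(\epsilon^m)$ of \emph{dual numbers of order $m$}. A \emph{dual matrix of order $m$} has the form
\[
\widehat A=A+\epsilon A_1+\dots+\epsilon^{m-1}A_{m-1},
\]
and $A$ is its \emph{standard part}. The dual matrices used in kinematics have real coefficients and $m=2$. We work with complex coefficients and discuss real ones in Remark \ref{real}.

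Generalized inverses of dual matrices can fail to exist. Udwadia, Pennestr\`i and de Falco \cite{UPF} showed this for the Moore--Penrose inverse in 2020. Existence criteria were then found by Wang \cite{Wang} for that inverse and by Zhong and Zhang \cite{ZZ1} for the group inverse. In 2023, Kumar and Shekhar \cite{KS} studied the \emph{dual Drazin generalized inverse} (DDGI); see also \cite{ZZ2,ZZLH}. We say that $\widehat A$ has a \emph{DDGI of index at most $k$} if some $\widehat X$ satisfies
\begin{equation}\label{ddgi}
\widehat A^k\widehat X\widehat A=\widehat A^k,\qquad \widehat X\widehat A\widehat X=\widehat X,\qquad \widehat A\widehat X=\widehat X\widehat A .
\end{equation}
For $m=2$ and $k=\Ind(A)$, the criterion of \cite{KS} is the linear equation
\begin{equation}\label{linear}
N^{k-1}B+N^{k-2}BN+\dots+BN^{k-1}=0,
\end{equation}
where $N$ is the nilpotent part of $A$ and $B$ is the corresponding block of $A_1$. At higher orders the conditions are nonlinear and far from independent. Two questions arise. How many conditions does the existence of the DDGI impose? And what does $k$ say about the standard part? It is stated in \cite{KS} that $A$ has the same index as $\widehat A$. This fails already for the $1\times1$ matrix $\epsilon$, but one might expect it to be roughly true for typical matrices.

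Both questions reduce to the nilpotent part (Lemma \ref{reduction}). Put
\[
\cN_m(n,k)=\{\widehat N\in\D_m^{n\times n}:\widehat N^k=0\},\qquad \nu_m(n,k)=mn^2-\dim_\C\cN_m(n,k).
\]
Thus $\nu_m(n,k)$ is the number of conditions, in the sense of codimension. By a theorem of Musta\c t\u a \cite{Mu2}, the limit
\[
c(n,k)=\lim_{m\to\infty}\nu_m(n,k)/m
\]
exists and is the log canonical threshold of the ideal generated by the entries of $X^k$, where $X$ is the generic $n\times n$ matrix. Moreover $\nu_m(n,k)\ge c(n,k)m$ for every $m$, with equality for all sufficiently divisible $m$. Clearly $c(n,1)=n^2$. For $m=1,2$ we have $\nu_m(n,k)\ge mn^2/k$, with equality if $k$ divides $n$ (Theorem \ref{small}). Our main result shows that high orders behave differently.

\begin{theorem}\label{main}
For all $n\ge1$ and $k\ge2$,
\[
\max\Big\{\frac{n(n+1)}{2k},\ \frac{n^2}{2k}+\frac{n^2}{\sqrt k\,(\sqrt k+1)^2}-2n\Big\}\ \le\ c(n,k)\ \le\ \frac{n(n+1)}{2(\sqrt{k+2}-1)^2}.
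\]
Consequently, with absolute implied constants,
\[
c(n,k)=\frac{n(n+1)}{2k}\big(1+O(k^{-1/2})\big)
\quad\text{and}\quad
c(n,k)=\frac{n^2}{2k}+\frac{n^2}{k^{3/2}}+O\Big(\frac{n^2}{k^2}+n\Big).
\]
\end{theorem}

The upper bound is smaller than $n^2/k$ for every $k\ge3$ once $n$ is large. When $n$ and $k$ are both large, about half of the expected conditions disappear. The term $n^2/k^{3/2}$ exceeds the error term when $k$ and $n/k^{3/2}$ are large. In two ranges we obtain the exact value.

\begin{theorem}\label{exact}
We have $c(n,2)=n^2/2$. If $k\ge n(n+3)/2-1$, then
\[
c(n,k)=\frac{n(n+1)}{2(k-n+1)}.
\]
\end{theorem}

The square root in Theorem \ref{main} comes from the Jordan structure of the standard part.

\begin{theorem}\label{typical}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $n\ge k^2$, and let $m$ satisfy $\nu_m(n,k)=c(n,k)m$. Let $A$ be the standard part of a general member of an irreducible component of $\cN_m(n,k)$ of maximal dimension. Then
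\[
\rank A^{\lceil\sqrt k\rceil}\le Cn\,k^{-1/4}
\qquad\text{and}\qquad
n-\rank A^j\le Cn\,\big(j/\sqrt k\big)^{1/2}\quad(j\ge1).
\]
\end{theorem}

So for large $k$ the powers of $A$ lose almost all of their rank at exponents of order $\sqrt k$. For a general member of $\cN_1(n,k)$ this takes about $k$ steps.

The closest earlier work known to us is that of Glazer and Hendel \cite{GH} on singularities of word maps. Their theorem for general matrix words gives $c(n,k)\ge n^2/(25k^3)$. Glazer, Gordon and Hendel \cite{GGH} found the integrability exponent of a power of a random unitary matrix. Jet schemes of the nilpotent cone were studied by Eisenbud and Frenkel \cite[Appendix]{Mu1}, and those of nilpotent orbit closures by Moreau and Yu \cite{MY}. The elementary bound $n(n+1)/(2k)$ uses only the eigenvalues, and we claim no novelty for it. For a product $X_1\cdots X_k$ of \emph{independent} matrices, Aoyagi \cite{Ao} computed the real log canonical threshold, and Pepin Lehalleur and Rim\'anyi \cite{LR} showed that it is as large as the codimension allows. Theorem \ref{main} shows that the analogous statement for $X^k$ fails by a factor tending to two.

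Section \ref{prelim} collects the known results that we use. Section \ref{low} treats the reduction to the nilpotent part and the orders one and two. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds of Theorem \ref{main}. Theorems \ref{exact} and \ref{typical} are proved in Sections \ref{values} and \ref{jordan}.

\section{Preliminaries}\label{prelim}

This section recalls some facts on arcs and on matrices over valued fields. We write $x_+=\max(x,0)$. The \emph{Jordan type} of a nilpotent matrix is the sequence $\alpha_1\ge\alpha_2\ge\cdots$ of its block sizes, padded with zeros, and $\alpha'$ is the conjugate partition.

Let $V$ be a smooth affine complex variety. An \emph{arc} is a $\C[[\epsilon]]$-point of $V$. A \emph{cylinder} is a set of arcs defined by a constructible condition modulo some $\epsilon^M$, and its codimension is computed modulo $\epsilon^M$. A \emph{divisorial valuation} is $w=q\ord_E$, where $q>0$ is rational and $E$ is a prime divisor on a smooth variety with a birational morphism to $V$. Its \emph{log discrepancy} is $a(w)=q(k_E+1)$, where $k_E$ is the order along $E$ of the Jacobian of that morphism.

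\begin{theorem}[\cite{Mu2,ELM,FEI}]\label{arcs}
Let $\mathfrak a$ be a nonzero proper ideal on $V$, and let $Z_m$ be the set of arcs on which $\mathfrak a$ has order at least $m\ge1$.
\begin{enumerate}
\item[(i)] For $w=q\ord_E$ with integral $q$, there is an irreducible closed cylinder $Z(w)$ of codimension $a(w)$ on which each regular function $f$ has order at least $w(f)$, with equality at a general arc. Every irreducible component of $Z_m$ is of this form.
\item[(ii)] The log canonical threshold $\lct(\mathfrak a)$ is the minimum of $a(w)/w(\mathfrak a)$ over divisorial $w$ with $w(\mathfrak a)>0$. One has $\codim Z_m\ge m\lct(\mathfrak a)$, with equality for all multiples of some integer.
\end{enumerate}
\end{theorem}

For the ideal of entries of $X^k$ we have $\codim Z_m=\nu_m(n,k)$. This number is nondecreasing in $m$, so $\nu_m(n,k)=c(n,k)m+O(1)$ for fixed $n$ and $k$.

Next let $(\Omega,w)$ be a valued field with valuation ring $\cO$. For a matrix $M$ over $\Omega$, let $\delta_d(M)$ be the least valuation of a $d\times d$ minor. We put $\delta_0(M)=0$ and $w(M)=\delta_1(M)$. These numbers do not change when $M$ is multiplied by matrices invertible over $\cO$. By such multiplications a square matrix can be brought to a \emph{Smith form} $\diag(a_1,a_2,\dots)$ with $w(a_1)\le w(a_2)\le\cdots$, and then $\delta_d(M)=w(a_1\cdots a_d)$. Expansion of minors gives
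\begin{equation}\label{border}
\delta_{d-1}(M_0)\le\delta_d\begin{bmatrix}M_0&y\\0&\eta\end{bmatrix}
\end{equation}
whenever the square matrix $M_0$, the column $y$ and the scalar $\eta$ have entries in $\cO$.

For an upper triangular matrix $T=(t_{ij})$ with diagonal $\lambda_1,\dots,\lambda_n$, we write $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)$. Its leading $j\times j$ submatrix is
\[
T_j=\begin{bmatrix}T_{j-1}&v_j\\0&\lambda_j\end{bmatrix}.
\]
If $\varphi$ is a polynomial and $\psi(x)=(\varphi(x)-\varphi(\lambda_j))/(x-\lambda_j)$, then
\begin{equation}\label{divided}
\varphi(T_j)=\begin{bmatrix}\varphi(T_{j-1})&\psi(T_{j-1})v_j\\0&\varphi(\lambda_j)\end{bmatrix}.
\end{equation}
Finally, if $X=UTU^{-1}$ with $U$ lower unitriangular, the coordinate volume forms satisfy the classical identity
\begin{equation}\label{weyl}
dX=\pm\Delta\,dU\wedge dT .
\end{equation}
Indeed, a variation of $X$ satisfies $U^{-1}\dot XU=\dot T+[U^{-1}\dot U,T]$. The map taking a strictly lower triangular $L$ to the strictly lower part of $[L,T]$ is triangular, with diagonal entries $\lambda_j-\lambda_i$.

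\section{Dual matrices with a DDGI of index at most $k$}\label{low}

We first show that $\nu_m(n,k)$ counts the conditions for the existence of the DDGI. The argument is the usual core--nilpotent decomposition.

\begin{lemma}\label{reduction}
Let $n'\ge n$. The matrices $\widehat A\in\D_m^{n'\times n'}$ for which \eqref{ddgi} is solvable, and whose standard part has the eigenvalue $0$ with algebraic multiplicity $n$, form a set of codimension $\nu_m(n,k)$ in $\D_m^{n'\times n'}$.
\end{lemma}

\begin{proof}
By Fitting's lemma, $\D_m^{n'}$ is uniquely a direct sum of two $\widehat A$-invariant submodules, with $\widehat A$ invertible on the first and nilpotent on the second. They are free because $\D_m$ is local, and their ranks are $n'-n$ and $n$. Write $\widehat A=\diag(\widehat C,\widehat N)$ accordingly.

If $\widehat N^k=0$, then $\diag(\widehat C^{-1},0)$ solves \eqref{ddgi}. Conversely, \eqref{ddgi} gives $\widehat A^k=\widehat A^{k+j}\widehat X^j$ for all $j$, and hence $\widehat N^k=0$. So our set is fibred over the space of direct decompositions, which has dimension $2mn(n'-n)$, with fibre $GL_{n'-n}(\D_m)\times\cN_m(n,k)$. Adding dimensions proves the claim.
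\end{proof}

For ordinary dual matrices, the count follows from \eqref{linear}.

\begin{theorem}\label{small}
With minima taken over the partitions $\alpha$ of $n$ with $\alpha_1\le k$,
\[
\nu_1(n,k)=\min_\alpha\sum_{i=1}^k(\alpha_i')^2,\qquad
\nu_2(n,k)=\min_\alpha\frac12\sum_{i=1}^k(\alpha'_i+\alpha'_{k+1-i})^2 .
\]
In particular, $\nu_m(n,k)\ge mn^2/k$ for $m=1,2$, with equality if $k$ divides $n$.
\end{theorem}

\begin{proof}
The matrices $N$ of Jordan type $\alpha$ have codimension $\sum_i(\alpha_i')^2$. On the $(i,j)$ block of $B$, the left side of \eqref{linear} is multiplication by $h=x^{k-1}+x^{k-2}y+\dots+y^{k-1}$ on $\C[x,y]/(x^{\alpha_i},y^{\alpha_j})$. In this ring $(x-y)h=0$, so the image is spanned by the elements $x^uh$, $u\ge0$. The element $x^uh$ is the sum of all monomials of degree $u+k-1$. It is nonzero exactly when $u+k-1\le\alpha_i+\alpha_j-2$. Thus the system \eqref{linear} has rank
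\[
\sum_{i,j}(\alpha_i+\alpha_j-k)_+=\sum_{i=1}^k\alpha_i'\alpha'_{k+1-i}.
\]
This gives both formulas. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Large families of dual matrices with $\widehat N^k=0$}\label{upper}

This section proves the upper bound by conjugating families of triangular matrices. The first lemma is a form of the change of variables argument of Denef and Loeser \cite{DL}.

\begin{lemma}\label{conj}
Let $M\ge m$ and $M>2e$. Let $Z$ be a nonempty constructible set of codimension at most $e'$ in the space of upper triangular matrices over $\D_M$. If $T^k\equiv0\pmod{\epsilon^m}$ and $\ord\Delta=e$ on $Z$, then $\nu_m(n,k)\le e+e'$.
\end{lemma}

\begin{proof}
It suffices to show that the fibres of $(U,T)\mapsto UTU^{-1}$ have dimension at most $e$, where $U$ is lower unitriangular over $\D_M$ and $T\in Z$.

Lift a point of the image to a matrix $X$ over $\C[[\epsilon]]$. By \eqref{weyl} the Jacobian has order $e$. By Hensel's lemma, each point of the fibre is therefore congruent modulo $\epsilon^{M-e}$ to an exact solution of $UTU^{-1}=X$. The eigenvalues of $X$ are distinct, so there are at most $n!$ exact solutions. Since $2(M-e)\ge M$, the points of the fibre congruent to a given solution lie in a translate of the kernel of the Jacobian matrix over $\D_M$. This kernel has dimension $e$.
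\end{proof}

\begin{theorem}\label{family}
If $1\le\ell\le n$ and $(k+1)\ell>n$, then
\[
c(n,k)\le\frac{n(n+\ell)}{2(k+1-n/\ell)}.
\]
\end{theorem}

\begin{proof}
Let $u$ be a positive integer, put $m=u((k+1)\ell-n)$, and take $M$ large. Consider the upper triangular $T$ over $\D_M$ such that
\[
\ord t_{ij}\ge u(\ell-j+i)_+\qquad(i\le j)
\]
and the coefficients of $\epsilon^{u\ell}$ on the diagonal are distinct. They have codimension $u\sum_{a=0}^{\ell-1}(n-a)(\ell-a)$, and $\ord\Delta=u\ell n(n-1)/2$.

Each term of $(T^k)_{ij}$ is a product of $k$ entries whose distances from the diagonal add up to $j-i$. Hence $\ord(T^k)_{ij}\ge u(k\ell-j+i)$. This is at least $m$ unless $j-i=n-a$ with $1\le a<\ell$. For each such $a$ there are $a$ entries, and each of them vanishes modulo $\epsilon^m$ after at most $u(\ell-a)$ further scalar equations are imposed. By \eqref{divided}, the equations in column $j$ are homogeneous and linear in $v_j$ once the diagonal and the earlier columns are fixed. The solutions therefore form a nonempty set of codimension at most
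\[
u\sum_{a=0}^{\ell-1}\big((n-a)+a\big)(\ell-a)=\frac{un\ell(\ell+1)}2 .
\]
Lemma \ref{conj} gives $\nu_m(n,k)\le un\ell(n+\ell)/2$. Divide by $m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Put $r=\sqrt{k+2}-1\ge1$, so that $k+1-r=r(r+1)$. Take $\ell=\lceil n/r\rceil$. Then $\ell\le n$, $n/\ell\le r$ and $n+\ell\le(n+1)(1+1/r)$. Theorem \ref{family} gives $c(n,k)\le n(n+1)/(2r^2)$.
\end{proof}

Eigenvalues whose ratios are close to roots of unity can give still larger families.

\begin{example}\label{three}
Let $n=k=3$ and $m=6$, and let $\zeta$ be a primitive cube root of unity. Require
\[
\ord\lambda_1=2,\quad \lambda_2\equiv\zeta\lambda_1,\ \lambda_3\equiv\zeta^2\lambda_1\pmod{\epsilon^3},\quad \ord t_{12},\ \ord t_{23}\ge1 .
\]
These are $10$ conditions, and $\ord\Delta=6$. For $i\ne j$ the sum $\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2$ has order at least $5$. So all entries of $T^3$ vanish modulo $\epsilon^6$, except possibly
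\[
(T^3)_{13}=t_{13}(\lambda_1^2+\lambda_1\lambda_3+\lambda_3^2)+t_{12}t_{23}(\lambda_1+\lambda_2+\lambda_3).
\]
This entry has order at least $5$, so one more equation suffices. Hence $\nu_6(3,3)\le17$, although $\nu_1(3,3)=3$ and $\nu_2(3,3)=6$. In particular $c(3,3)\le17/6$, while Theorem \ref{family} gives only $c(3,3)\le3$.
\end{example}

\begin{remark}\label{real}
The proofs of Lemma \ref{conj} and Theorem \ref{family} also work over $\mathbb R$, with semialgebraic dimension. The real points of a variety have dimension at most its complex dimension. So for real dual matrices the lower and upper limits of $\nu_m(n,k)/m$ obey the bounds of Theorem \ref{main}, and in the ranges of Theorem \ref{exact} they take the values stated there.
\end{remark}

\section{A lower bound for the number of conditions}\label{lower}

In this section we bound $a(w)$ from below by triangularizing the generic matrix and counting conditions column by column. The early columns are charged for keeping the resolvent small. The last columns are charged if the resolvent is large. Cancellations such as those in Example \ref{three} can reduce the second charge. We choose the order of the eigenvalues so that the clustering of the eigenvalues, measured by $\Delta$, pays for this reduction.

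Let $X=(x_{ij})$ be the generic $n\times n$ matrix. Fix a divisorial valuation $w$ over $\C^{n\times n}$ with
\begin{equation}\label{norm}
w(X^k)\ge k .
\end{equation}
By Theorem \ref{arcs}(ii), $kc(n,k)$ is the least value of $a(w)$ for such $w$. Extend $w$ to an algebraic closure $\Omega$ of $\C(x_{ij})$, with valuation ring $\cO$. The eigenvalues of $X$ in $\Omega$ are distinct and nonzero.

Choose an order $\lambda_1,\dots,\lambda_n$ of the eigenvalues. Apply Gaussian elimination to the matrix of eigenvectors, taking in each column a pivot of least valuation. This gives a permutation matrix $\Pi$ and a lower unitriangular $U$ over $\cO$ such that $T=(\Pi U)^{-1}X\Pi U$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. Then $T$ has entries in $\cO$, $w(T_j^k)\ge k$ and $w(\lambda_j)\ge1$. The $n^2$ free entries of $U$ and $T$ are algebraically independent, since they determine $X$.

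The matrix $T_j$ represents $X$ on the intersection of $\cO^n$ with the span of the first $j$ eigenvectors. Hence, \emph{up to conjugation by $GL_j(\cO)$, it depends only on the set $\{\lambda_1,\dots,\lambda_j\}$}.

\begin{lemma}\label{jac}
Let $f_1,\dots,f_{n(n+1)/2}\in\Omega$ be algebraic functions of the entries of $T$, with Jacobian determinant $J\neq0$. Then
\[
a(w)\ge w(\Delta)-w(J)+\sum_iw(f_i).
\]
\end{lemma}

\begin{proof}
On a finite extension of $\C(x_{ij})$ containing all the functions concerned, $w$ has the form $q'\ord_{E'}$. For a rational form $\omega$ of top degree put $a(\omega)=q'(\ord_{E'}\omega+1)$. Then $a(f\omega)=w(f)+a(\omega)$, and $a(dX)=a(w)$ by the ramification formula in characteristic zero.

A wedge product $\omega$ of logarithmic differentials has at most a simple pole along $E'$, so $a(\omega)\ge0$. Apply this to the $f_i$ and the free entries $u_{ij}$ of $U$. By \eqref{weyl},
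\[
\omega=\pm\frac{J}{\Delta\prod f_i\prod u_{ij}}\,dX .
\]
The claim follows because $w(u_{ij})\ge0$.
\end{proof}

Let $\Omega_j\subset\Omega$ be the algebraic closure of the field generated over $\C$ by all the eigenvalues and the entries of $T_j$. The field $\Omega_1$ does not depend on the order of the eigenvalues, and its value group is $\mathbb Q$. Put $\kappa_1=0$ and
\[
\kappa_j=\sup\Big\{\sum_{i<j}w\big((gv_j)_i\big):g\in GL_{j-1}(\cO\cap\Omega_{j-1})\Big\}\ge0\qquad(2\le j\le n).
\]
For any such matrices $g_j$, the functions $\lambda_1,\dots,\lambda_n,g_2v_2,\dots,g_nv_n$ have a block triangular Jacobian matrix whose determinant is a unit. Lemma \ref{jac} gives
\begin{equation}\label{columns}
a(w)\ge n+w(\Delta)+\sum_{j=1}^n\kappa_j .
\end{equation}
Since $w(\Delta)\ge n(n-1)/2$, this already proves $c(n,k)\ge n(n+1)/(2k)$.

We need two estimates for $\kappa_j$. Write
\[
Q_j(x)=\sum_{i=0}^{k-1}x^{k-1-i}T_j^i,\qquad\text{so that}\qquad (xI-T_j)Q_j(x)=x^kI-T_j^k .
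\]

\begin{lemma}\label{two}
\begin{enumerate}
\item[(i)] If $z\in\Omega_1$ and $1\le p\le n$, then $\displaystyle\sum_{j=1}^p\kappa_j\ge\sum_{e=0}^{p-1}\delta_e(zI-T_p)$.
\item[(ii)] If $\lambda'\in\Omega_1$, $w(\lambda'-\lambda_j)\ge k$ and $1\le d\le j$, then $\kappa_j\ge k(d-1)-\delta_d(Q_j(\lambda'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a Smith form $g(zI-T_{j-1})g'=\diag(a_1,\dots,a_{j-1})$ over $\Omega_{j-1}$, and put $y=gv_j$. Apply the same operations to $zI-T_j$. For $1\le e<j$, the minor with rows $1,\dots,e$ and columns $1,\dots,e-1,j$ is then $\pm a_1\cdots a_{e-1}y_e$. Thus
\[
\delta_e(zI-T_j)\le\delta_{e-1}(zI-T_{j-1})+w(y_e).
\]
Sum over $e$, and then over $j\le p$.

(ii) By \eqref{divided} and \eqref{norm}, $w(Q_{j-1}(\lambda_j)v_j)\ge k$. The same holds with $\lambda'$ in place of $\lambda_j$. Write $Q_{j-1}(\lambda')=g'\diag(a_1,\dots,a_{j-1})g$, with the diagonal factor in Smith form over $\Omega_{j-1}$. Then $w((gv_j)_i)\ge k-w(a_i)$. Use this for $i<d$, and use $w((gv_j)_i)\ge0$ for the other $i$. We get $\kappa_j\ge k(d-1)-\delta_{d-1}(Q_{j-1}(\lambda'))$. Now apply \eqref{border}.
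\end{proof}

To use part (ii), we need an eigenvalue that stays away from the zeros of a minor of $Q_j$. For $x,y\in\Omega$ put
\[
G(x,y)=\min\{k,\max\{1,w(x-y)\}\}-1 .
\]
Then $0\le G\le k-1$, $G(x,x)=k-1$, and $G(x,y)\ge\min\{G(x,\theta),G(\theta,y)\}$ for every $\theta$. For a nonempty finite set $\Lambda\subset\Omega$, let
\[
\gamma(\Lambda)=\min_\mu\sum_{x,y\in\Lambda}G(x,y)\mu(x)\mu(y),
\]
where $\mu$ ranges over the probability vectors on $\Lambda$. The next lemma is a finite form of Frostman's theorem in potential theory; compare \cite{BR}.

\begin{lemma}\label{frostman}
For any $\theta_1,\dots,\theta_q\in\Omega$ there is $\lambda\in\Lambda$ with $\sum_iG(\lambda,\theta_i)\le q\,\gamma(\Lambda)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a minimizer and put $P(\theta)=\sum_xG(x,\theta)\mu(x)$. By the first order condition for a minimum, $P$ is constant on the support of $\mu$. The constant is $\gamma(\Lambda)$.

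Given $\theta\in\Omega$, choose $y$ in the support with $G(y,\theta)$ maximal. For every $x$ in the support,
\[
G(x,y)\ge\min\{G(x,\theta),G(\theta,y)\}=G(x,\theta).
\]
So $P(\theta)\le P(y)=\gamma(\Lambda)$. Hence the $\mu$-average of $\sum_iG(\lambda,\theta_i)$ is at most $q\,\gamma(\Lambda)$.
\end{proof}

We can now prove the main inequality. Let $\alpha$ be the Jordan type of the reduction $\overline X$ of $X$ modulo the maximal ideal of $\cO$. This matrix is nilpotent by \eqref{norm}.

\begin{theorem}\label{key}
Let $n=p+b$ with $p\ge1$ and $b\ge0$. Let $d_1,\dots,d_b\in\{1,\dots,p\}$ satisfy $2k\sum_id_i\le p^2$. Then there are numbers $S_1,\dots,S_p$ with
\[
\alpha_1+\dots+\alpha_d-b\le S_d\le p
\]
such that
\[
a(w)\ge\frac{n(n+1)}2+\sum_{d=1}^p(p-S_d)+\sum_{i=1}^bS_{d_i}-kn .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the resolvent at one point.} Take $\pi\in\Omega_1$ with $w(\pi)=1$, and put $z=\xi\pi$ with $\xi\in\C^*$. For all but finitely many $\xi$, the following two properties hold:
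\begin{itemize}
\item $w(z^k-\lambda^k)=k$, and hence $w(z-\lambda)=1$, for every eigenvalue $\lambda$;
\item $w(f(z))=\min_i(w(f_i)+i)$ for every minor $f(x)=\sum_if_ix^i$ of $xI-X$.
\end{itemize}
Fix such a $z$. For any order of the eigenvalues and $1\le d\le j$, put
\[
S_d(j)=-\delta_d\big((zI-T_j)^{-1}\big)=j-\delta_{j-d}(zI-T_j)\le j .
\]
The middle equality is Jacobi's formula for the minors of an inverse. For $d<j$ we have
\begin{equation}\label{interlace}
S_d(j-1)\le S_d(j)\le S_d(j-1)+1 .
\end{equation}
The first inequality holds because $(zI-T_{j-1})^{-1}$ is a submatrix of $(zI-T_j)^{-1}$. The second is \eqref{border}.

The greatest common divisor of the minors of size $n-d$ of $xI-\overline X$ is $x^e$, where $e=\sum_{i>d}\alpha_i$. So some minor of that size of $xI-X$ has a unit coefficient at $x^e$. By the choice of $z$, we get $S_d(n)\ge n-e=\alpha_1+\dots+\alpha_d$. By \eqref{interlace}, the numbers $S_d=S_d(p)$ satisfy the stated bounds, whichever order is chosen.

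The matrix $I-z^{-k}T_j^k$ has entries in $\cO$, and its determinant is a unit. Since $Q_j(z)=z^k(I-z^{-k}T_j^k)(zI-T_j)^{-1}$, it follows that
\begin{equation}\label{atz}
\delta_d(Q_j(z))=kd-S_d(j).
\end{equation}

\emph{Step 2: the order of the eigenvalues.} We choose $\lambda_n,\lambda_{n-1},\dots,\lambda_{p+1}$ in turn. At stage $j$, the set $\Lambda_j$ of the $j$ remaining eigenvalues is known. So $T_j$ is known up to conjugation by $GL_j(\cO)$, and the numbers $S_d(j)$ and $\delta_d(Q_j(x))$, $x\in\Omega$, do not depend on later choices.

Put $d=d_{j-p}$. Using any representative of $T_j$, choose by \eqref{atz} a $d\times d$ minor $F(x)$ of $Q_j(x)$ with $w(F(z))=kd-S_d(j)$. It has at most $kd$ roots $\theta$, counted with multiplicity. By Lemma \ref{frostman}, we can choose $\lambda_j\in\Lambda_j$ with
\[
\sum_\theta G(\lambda_j,\theta)\le kd\,\gamma(\Lambda_j).
\]
Put $\lambda'=\lambda_j+\xi'z^k\in\Omega_1$. For all but finitely many $\xi'\in\C$, every root satisfies $w(\lambda'-\theta)=\min\{k,w(\lambda_j-\theta)\}$. Fix such a $\xi'$. Since $w(z-\lambda')\ge1$, we have $w(z-\theta)\ge\min\{1,w(\lambda'-\theta)\}$. Therefore
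\[
w(\lambda'-\theta)\le w(z-\theta)+G(\lambda_j,\theta).
\]
Summing over the roots gives
\[
\delta_d(Q_j(\lambda'))\le w(F(\lambda'))\le kd-S_d(j)+kd\,\gamma(\Lambda_j).
\]
By Lemma \ref{two}(ii), however the order is completed,
\begin{equation}\label{late}
\kappa_j\ge S_{d_{j-p}}(j)-k-kd_{j-p}\,\gamma(\Lambda_j)\qquad(p<j\le n).
\end{equation}
Order the remaining $p$ eigenvalues arbitrarily.

\emph{Step 3: summation.} Put $\gamma=p^{-2}\sum_{i,j\le p}G(\lambda_i,\lambda_j)\ge0$. The uniform distribution on $\{\lambda_1,\dots,\lambda_p\}$ is a probability vector on each $\Lambda_j$ with $j>p$. Hence $\gamma(\Lambda_j)\le\gamma$. From \eqref{late}, \eqref{interlace} and Lemma \ref{two}(i) we obtain
\[
\sum_{j=1}^n\kappa_j\ge\sum_{d=1}^p(p-S_d)+\sum_{i=1}^bS_{d_i}-kb-k\gamma\sum_{i=1}^bd_i .
\]
Also $w(\lambda_i-\lambda_j)\ge1+G(\lambda_i,\lambda_j)$, so
\[
w(\Delta)\ge\frac{n(n-1)}2+\frac{p^2\gamma-p(k-1)}2 .
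\]
Insert both estimates in \eqref{columns}. The coefficient of $\gamma$ is $p^2/2-k\sum_id_i\ge0$, and $kb+p(k-1)/2\le kn$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
The first term of the maximum was obtained from \eqref{columns}. For the second, put
\[
\beta=\frac n{\sqrt k+1},\qquad b=\max\{0,\lfloor\beta-\tfrac12\rfloor\},\qquad p=n-b .
\]
Then $\beta-\frac32\le b\le\beta$ and $kb(b+1)\le k\beta^2=(n-\beta)^2\le p^2$. So Theorem \ref{key} applies with $d_i=i$. Its two sums together are at least $bp$, and $bp\ge\beta(n-\beta)-3n/2$. Therefore
\[
a(w)\ge\frac{n^2}2+\frac{n^2\sqrt k}{(\sqrt k+1)^2}-n-kn .
\]
Divide by $k$. The asymptotic formulas in Theorem \ref{main} follow by expanding the bounds in powers of $k^{-1/2}$.
\end{proof}

\begin{remark}
The threshold $c(n,k)$ also has an analytic meaning: $\|X^k\|^{-2s}$ is locally integrable on $\C^{n\times n}$ exactly when $s<c(n,k)$. By homogeneity, the same condition decides whether $\|\Gamma^k\|^{-2s}$ has finite expectation for a matrix $\Gamma$ with independent standard complex Gaussian entries. Theorems \ref{main} and \ref{exact} thus also locate the critical negative moment of a power of a Gaussian matrix.
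\end{remark}

\section{Exact values for index two and for large index}\label{values}

This section proves Theorem \ref{exact}. We keep the notation of Section \ref{lower}. Let $h_D$ be the complete homogeneous symmetric polynomial of degree $D$. We include a proof of the following elementary fact.

\begin{lemma}\label{smooth}
Over a field of characteristic zero and for $D\ge1$, the partial derivatives of $h_D(x_1,\dots,x_n)$ have no common zero $x\ne0$.
\end{lemma}

\begin{proof}
Suppose that $x\ne0$ is a common zero, and put $H(u)=\prod_i(1-x_iu)^{-1}$. The $i$th partial derivative is the coefficient of $u^{D-1}$ in $H(u)/(1-x_iu)$. Let $a_1,\dots,a_e$ be the distinct nonzero values among the $x_i$. Put $P(u)=\prod_l(1-a_lu)$ and $\Phi=H/P$.

The polynomials $P/(1-a_lu)$ span the polynomials of degree less than $e$. So the coefficients of $u^{D-1},\dots,u^{D-e}$ in $\Phi$ vanish. Now $P\Phi'=R\Phi$ for a polynomial $R$ of degree less than $e$. This equation expresses each coefficient of $\Phi$ of positive degree as a linear combination of the preceding $e$ coefficients. Hence $\Phi$ is a polynomial. This is impossible, since $1/\Phi$ is a nonconstant polynomial.
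\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The upper bounds are the cases $\ell=n$ and $\ell=1$ of Theorem \ref{family}. For the lower bounds, let $w$ satisfy \eqref{norm}.

\emph{The case $k=2$.} Schur's identity states that $\prod_{i<j}(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$ is the Pfaffian of the matrix with entries $(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. For odd $n$, one adjoins $\lambda_{n+1}=0$. So there is a set $\mathcal M$ of $\lfloor n/2\rfloor$ disjoint pairs with
\[
w(\Delta)-\sum_{i<j}w(\lambda_i+\lambda_j)\ge\sum_{(i,j)\in\mathcal M}\big(w(\lambda_i-\lambda_j)-w(\lambda_i+\lambda_j)\big).
\]
Apply Lemma \ref{jac} to the following functions: $\lambda_i$ and $\lambda_i+\lambda_j$ for $(i,j)\in\mathcal M$, the unpaired eigenvalue if there is one, and the entries $(T^2)_{ij}$ with $i<j$. Their Jacobian is $\pm\prod_{i<j}(\lambda_i+\lambda_j)$. Each pair in $\mathcal M$ contributes $w(\lambda_i)+w(\lambda_i-\lambda_j)\ge2$, an unpaired eigenvalue contributes at least $1$, and each entry of $T^2$ contributes at least $2$. Thus $a(w)\ge n+n(n-1)=n^2$.

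\emph{The case $k\ge n(n+3)/2-1$.} Put $D=k-n+1$ and $s=n(n+1)/(2D)$, so that $0<s\le1$. Let $\rho=\min_iw(\lambda_i)$, and write $w(h_D(\lambda))=D\rho+\sigma$ with $\sigma\ge0$. By Lemma \ref{smooth}, applied in the residue field, some derivative $\partial h_D/\partial\lambda_i$ has valuation exactly $(D-1)\rho$. Apply Lemma \ref{jac} to the entries of $T$, with this $\lambda_i$ replaced by $h_D(\lambda)$. Since $w(\Delta)\ge\rho n(n-1)/2$, we get
\begin{equation}\label{first}
a(w)\ge\frac{n(n+1)}2\rho+\sigma .
\end{equation}

Next, let $F_j$ be the $(1,j)$ entry of $h_{k-n+j}(T_j,\lambda_{j+1},\dots,\lambda_n)$. Then $F_1=h_D(\lambda)$ and $F_n=(T^k)_{1n}$. By \eqref{divided}, $\partial F_j/\partial t_{j-1,j}=F_{j-1}$; in particular no $F_j$ is zero. In the list of functions just used, also replace $t_{j-1,j}$ by $F_j$ for $2\le j\le n$. This multiplies the Jacobian by $F_1\cdots F_{n-1}$. The new terms in Lemma \ref{jac} add up to $w(F_n)-w(F_1)$, so
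\begin{equation}\label{second}
a(w)\ge\frac{n(n+1)}2\rho+\sigma+(k-D\rho-\sigma).
\end{equation}
Adding \eqref{first} and \eqref{second} with weights $1-s$ and $s$ gives $a(w)\ge sk+(1-s)\sigma\ge sk$.
\end{proof}

\section{Jordan structure of the standard part}\label{jordan}

This section proves Theorem \ref{typical}. Write $c=c(n,k)$ and assume $\nu_m(n,k)=cm$. By Theorem \ref{arcs}(i), a component of $\cN_m(n,k)$ of maximal dimension corresponds to a cylinder $Z(w_0)$ with $a(w_0)=cm$ and $w_0(X^k)\ge m$. Let $A$ be the standard part of a general member, and let $\alpha$ be its Jordan type.

The valuation $w=(k/m)w_0$ satisfies \eqref{norm} and $a(w)=kc$. A minor of a power of $X$ has valuation zero exactly when it does not vanish at a general standard part. So $\alpha$ is also the Jordan type of $\overline X$.

We first show that few blocks are short. The proof uses the Slodowy slice and its contracting action \cite{Sl}.

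\begin{lemma}\label{short}
We have $n^2+\sum_i(\alpha_i')^2\le2kc$.
\end{lemma}

\begin{proof}
Choose an $\mathfrak{sl}_2$-triple $(A,H,F)$, with $H=F=0$ if $A=0$, and put $\mathcal S=A+\ker\ad F$. The conjugation map $GL_n\times\mathcal S\to\C^{n\times n}$ is smooth. The slice $\mathcal S$ meets the closure of the orbit of $A$ only at $A$, and transversally.

Choose linear coordinates $s_i$ on $\mathcal S$, centred at $A$ and dual to eigenvectors of $\ad H$ with eigenvalues $-l_i\le0$. The action $X\mapsto\tau^2\tau^{-H}X\tau^H$ multiplies $s_i$ by $\tau^{l_i+2}$. There are $\sum_i(\alpha'_i)^2$ coordinates and $\sum_i(l_i+1)=n^2$. Therefore
\[
L:=\sum_i(l_i+2)=n^2+\sum_i(\alpha_i')^2 .
\]
On $\mathcal S$, the component $Y_e$ of $X^k$ of $\ad H$-weight $e$ is homogeneous of degree $2k-e$ for this action.

For an arc $X$ in $\mathcal S$, we claim that
\begin{equation}\label{positive}
\ord X^k=\min_{e\ge0}\ord Y_e .
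\end{equation}
Indeed, $\ad A$ raises weights by two and is injective on the span of the negative weight spaces, while $\ad(X(0)-A)$ does not raise weights. So $\ad X(0)$ is injective on that span. The claim now follows from $[X,\sum_{e<0}Y_e]=-[X,\sum_{e\ge0}Y_e]$.

Take an integer $M\ge\max_i(l_i+2)$ with $Mm>2k$. The cylinder $Z(Mw_0)$ has codimension $cMm$. On it, $X^k$ has order at least $Mm$ and the ideal of the orbit closure of $A$ has order at least $M$. Its general arc starts in the orbit of $A$. Pulling back by the smooth conjugation map, we see that
\[
Z=\{\text{arcs in }\mathcal S:\ \ord s_i\ge M\text{ for all }i,\ \ord X^k\ge Mm\}
\]
has codimension at most $cMm$.

Divide each $s_i$ by $\epsilon^{l_i+2}$. This maps $Z$ onto a cylinder $Z'$ of codimension at most $cMm-L$. By homogeneity and \eqref{positive}, $\ord X^k\ge Mm-2k$ on $Z'$. Using smoothness again, we get $\codim Z'\ge\nu_{Mm-2k}(n,k)\ge c(Mm-2k)$. Hence $L\le2kc$.
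\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
All implied constants below are absolute. By increasing $C$ we may assume that $k$ is large. Since $n\ge k^2$, Theorem \ref{main} gives
\begin{equation}\label{budget}
a(w)=kc\le\frac{n^2}2+\frac{n^2}{\sqrt k}+O\Big(\frac{n^2}k\Big).
\end{equation}
By Lemma \ref{short}, $\sum_i(\alpha_i')^2=O(n^2/\sqrt k)$. Since $n-\rank A^j=\alpha_1'+\dots+\alpha'_j$, the second inequality of the theorem follows from the Cauchy--Schwarz inequality.

For the first, put $R=\rank A^{\lceil\sqrt k\rceil}$ and assume $R>0$. Let $d$ be the number of blocks of size greater than $\lceil\sqrt k\rceil$. Then
\[
1\le d\le n/\sqrt k\qquad\text{and}\qquad\alpha_1+\dots+\alpha_d\ge R+d\sqrt k .
\]
Put $b_1=\lceil nk^{-3/4}\rceil$. Let $b_2\ge0$ be the largest integer with
\[
kb_2(b_2+1)+2kb_1d\le p^2,\qquad\text{where }p=n-b_1-b_2>0 .
\]
It exists because $2kb_1d=O(n^2k^{-1/4})$, and $b=b_1+b_2=O(n/\sqrt k)$. Apply Theorem \ref{key} to the list consisting of $1,\dots,b_2$ and $b_1$ copies of $d$. This gives
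\begin{equation}\label{spend}
a(w)\ge\frac{n^2}2+b_2p+b_1(R+d\sqrt k-b)-kn .
\end{equation}

Put $u=2kb_1d/(p-1)^2=O(k^{-1/4})$. The maximality of $b_2$ gives $b_2+2\ge(p-1)\sqrt{(1-u)/k}$. Since $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$,
\[
(b_2+2)p\ge\frac{(p-1)^2}{\sqrt k}\Big(1-\frac u2-\frac{u^2}2\Big)=\frac{n^2}{\sqrt k}-b_1d\sqrt k-O\Big(\frac{n^2}k\Big).
\]
Insert this in \eqref{spend}, use $kn\le n^2/k$, and compare with \eqref{budget}. We find $b_1(R-b)\le O(n^2/k)$. Hence $R=O(nk^{-1/4})$.
\end{proof}

\section{Conclusion}

We have obtained the following results.
\begin{itemize}
\item As the order tends to infinity, a DDGI of index at most $k$ imposes $n^2/(2k)+n^2/k^{3/2}+O(n^2/k^2+n)$ conditions per order. At orders one and two it imposes at least $n^2/k$ per order.
\item The limiting rate is determined exactly for $k=2$ and for $k\ge n(n+3)/2-1$.
\item For large $k$, $n\ge k^2$ and sufficiently divisible orders, the largest families have standard parts whose nilpotent Jordan blocks, weighted by size, mostly have size of order $\sqrt k$.
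\end{itemize}
We have not determined $c(n,k)$ for all $n$ and $k$, and Example \ref{three} shows that Theorem \ref{family} is not always sharp. We conjecture that it is sharp asymptotically, that is, that $c(n,k)/n^2$ tends to $1/\big(2(\sqrt{k+2}-1)^2\big)$ as $n\to\infty$ for each $k\ge2$. Theorem \ref{main} shows that every limit point equals this number up to a factor $1+O(1/k)$.

\end{document}
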